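# Manifold limit for the training of shallow graph convolutional networks without spectral cutoff or Sobolev constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tengler, Brune and Iglesias studied the Γ-limit of the training of shallow graph convolutional neural networks on point clouds sampled from a manifold. They impose Sobolev bounds on the weights and a slowly growing frequency cutoff that depends on the spectral gaps. We remove both restrictions and obtain convergence rates. With only $L^2$ bounds the parameter space is not compact, and we identify the limit exactly: it is the expected continuum problem, except that activations of linear growth acquire an explicit output bias. We also show that multiple eigenvalues require an additional hypothesis. The optimal costs converge to the continuum ones for all training sets if and only if the graph eigenbases converge, up to signs and order, to the basis defining the continuum convolution. On spheres and flat tori this fails almost surely. Tying the filter coefficients of nearly equal eigenvalues restores convergence on every closed manifold.

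*2020 MSC:* 68T07, 49J45, 46A55, 58J50.

## 1. Introduction

A graph convolutional neural network (GCNN) on a point cloud is meant to learn a property of signals on the underlying manifold. The outcome of training should therefore become independent of the sample as the cloud is refined. Tengler, Brune and Iglesias [TBI] formulated this as a Γ-convergence problem. Their networks integrate neurons $u\mapsto\langle a,\sigma(b*u+c)\rangle$ against a measure, and training minimizes an empirical risk plus the total variation of that measure.

Their theorem has two restrictions. The output weight $a$ and the bias $c$ lie in a ball of $H^\alpha$ with $0<\alpha\le1$. All graph parameters are confined to the first $K(n)$ frequencies, where $K(n)$ is limited by the spectral gaps of the manifold. In their experiments this permits five frequencies on a graph with $2^{17}$ nodes. We show that neither restriction is needed.

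**Roadmap of the approach.** The cutoff can be dropped because a convergent sequence of signals has uniformly small spectral tails. Inaccurate high graph frequencies therefore contribute little to $b*u$. Without Sobolev bounds, $a$ and $c$ can oscillate and concentrate. We describe oscillations by Young measures and show that they are mixtures of ordinary neurons, at no extra cost. Concentrations do not interact with the signal and leave only a constant.

**Main results.**

1. Γ-convergence and convergence of trained networks hold for all $\alpha\ge0$ and all $K(n)\to\infty$, including $K(n)=n$ (Theorem 3.1).
2. For $\alpha=0$ the limit is described by ordinary neurons with a constrained output bias (Theorem 3.2). For ReLU this bias cannot be omitted.
3. With multiple eigenvalues, the limit depends on the limit of the graph eigenbases. We determine this dependence exactly, which corrects the statement in [TBI], and give a weight-sharing rule that removes it (Theorem 3.3).
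4. The network classes and optimal costs converge at explicit rates (Theorem 3.4).

**Organization of the paper.** Section 2 fixes the setting and Section 3 states the results. Section 4 contains the spectral estimates, Section 5 studies the parameter spaces, and Section 6 proves the theorems.

**Related works.** The closest work is [TBI]. We use its model, its notion of consistent data and its Γ-convergence strategy, which build on the convex formulation in [Bac]. We know of no other Γ-convergence result for this problem. The results in [LHB, CNP, WRR, KSS] compare networks with given filters across discretizations, and [KR] treats training in the kernel regime on graphons.

It is well known that spectral architectures can depend on the eigenbasis [BBL, LRZ, RTF]. Our contribution is to show that this dependence survives optimization over all filters, and to characterize it. Our tied filters are close in spirit to the frequency-difference threshold filters of [WRR].

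The geometric input is the energy comparison of [BIK, GGHS]. Comparing resolvents across different spaces is an established technique [Pos]. Separating oscillation from concentration follows [DM, AB]. Our extreme point arguments adapt Lindenstrauss's proof of Lyapunov's theorem [Lin] and the Shapley–Folkman lemma [Sta]. For general noncompact families of neurons, limits of networks need not have an integral representation [SX].

## 2. Setup and notation

### 2.1. Point clouds and their Laplacians

Let $\mathcal M\subset\mathbb R^d$ be a closed connected smooth submanifold of dimension $m\ge2$, with normalized volume $\mu$. Unlabelled norms and inner products of functions are those of $L^2=L^2(\mathcal M,\mu)$, and $B_V$ is the closed unit ball of a space $V$.

Given $x_1,\dots,x_n\in\mathcal M$, let $\varepsilon_n$ be the $\infty$-Wasserstein distance from their empirical measure to $\mu$. Fix a partition into cells $U_i\subset B_{\mathcal M}(x_i,\varepsilon_n)$ of measure $1/n$ [TBI, §2.3]. We identify graph signals with the space $H_n\subset L^2$ of functions constant on the cells, and write $P_n$ for the orthogonal projection onto $H_n$. Consistency of signals in the sense of [TBI] is then convergence in $L^2$.

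Let $\eta\ge0$ be nonincreasing, supported in $[0,1]$ and Lipschitz there, with $\eta(1/2)>0$ and $\int_{\mathbb R^m}\eta(|x|)\,dx=1$. With $\sigma_\eta=\int_{\mathbb R^m}|x\cdot e_1|^2\eta(|x|)\,dx$, set
$$\Delta_nv(x_i)=\frac{2}{\sigma_\eta nh_n^{m+2}}\sum_j\eta\Big(\frac{|x_i-x_j|}{h_n}\Big)\big(v(x_i)-v(x_j)\big),\qquad \Delta=-\frac{\operatorname{div}\nabla}{\operatorname{Vol}(\mathcal M)}.$$
Our only assumption on the point clouds is
$$\delta_n:=\varepsilon_n/h_n+h_n\to0 .$$
For i.i.d. samples from $\mu$, almost surely $\varepsilon_n=O(\bar\varepsilon_n)$, where $\bar\varepsilon_n=(\log n/n)^{1/m}$ for $m\ge3$ and $\bar\varepsilon_n=(\log n)^{3/4}n^{-1/2}$ for $m=2$ [GGHS, Thm. 2]. Estimates below are for large $n$, with constants independent of $n$ and of the frequency index.

Let $\lambda_k$ and $\lambda_k^n$ be the eigenvalues of $\Delta$ and $\Delta_n$ in nondecreasing order. Put
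$$w_k=1+\sqrt{\lambda_k},\qquad w_k^n=1+\sqrt{\lambda^n_k},\qquad \gamma_k=\min_{\lambda_j\ne\lambda_k}|\lambda_j-\lambda_k|.$$
Note that $\gamma_k\le Cw_k^2$. Define
$$S^\alpha=(1+\sqrt\Delta)^{-\alpha},\qquad S_n^\alpha=(1+\sqrt{\Delta_n})^{-\alpha}P_n .$$
The Sobolev norms are $\|a\|_{H^\alpha}=\|S^{-\alpha}a\|$ and $\|a\|_{\alpha,n}=\|S_n^{-\alpha}a\|$.

An *eigenbasis* is an orthonormal basis $\Phi=(\phi_k)$ of $L^2$ with $\Delta\phi_k=\lambda_k\phi_k$. Two eigenbases are *equivalent* if they agree up to signs and order. For each $n$, fix an arbitrary ordered orthonormal eigenbasis $\Phi_n=(\phi_k^n)_{k\le n}$ of $\Delta_n$, and set $\phi^n_k=0$ for $k>n$. We write $\Phi_n\to\Phi$ if $\phi_k^n\to\phi_k$ for every $k$. If this holds along a subsequence, we call $\Phi$ a *limit basis*.

### 2.2. Shallow networks and their parameters

We record a filter by its spectral coefficients $b\in B_{\ell^2}$. The convolutions of [TBI] become
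$$b*_nu=\sum_kb_k\langle u,\phi_k^n\rangle\phi_k^n,\qquad b*_\Phi u=\sum_kb_k\langle u,\phi_k\rangle\phi_k .$$
Fix $\alpha\ge0$ and any integers $K(n)\le n$ with $K(n)\to\infty$. Let $V_n=\operatorname{span}\{\phi^n_k:k\le K(n)\}$. The parameter spaces are $\Theta=B_{H^\alpha}\times B_{\ell^2}\times B_{H^\alpha}$ and
$$\Theta_n=\{(a,b,c)\in V_n\times B_{\ell^2}\times V_n:\ \|a\|_{\alpha,n},\|c\|_{\alpha,n}\le1,\ b_k=0\text{ for }k>K(n)\}.$$
For an $L_\sigma$-Lipschitz activation $\sigma$, the neural responses are
$$\psi_n(u,\theta)=\langle a,\sigma(b*_nu+c)\rangle,\qquad\psi^\Phi(u,\theta)=\langle a,\sigma(b*_\Phi u+c)\rangle .$$
For $a,a',c,c'\in B_{L^2}$, the Cauchy–Schwarz inequality gives
$$|\langle a,\sigma(v+c)\rangle-\langle a',\sigma(v'+c')\rangle|\le C(1+\|v\|)\|a-a'\|+L_\sigma\big(\|v-v'\|+\|c-c'\|\big).\tag{2.1}$$

### 2.3. A common parameter space

We embed the sets $\Theta_n$ in one compact metric space $X$. The factor $B_{\ell^2}$ carries the weak topology.

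**The case $\alpha>0$.** Take $X=\Theta$ with the weak topology, $\Psi^\Phi=\psi^\Phi$, and
$$E_n(a,b,c)=(S^\alpha S_n^{-\alpha}a,\ b,\ S^\alpha S_n^{-\alpha}c).$$

**The case $\alpha=0$.** Put $\sigma_\infty=\limsup_{|t|\to\infty}|\sigma(t)/t|$. Denote points of $\mathcal M\times\mathbb R^2$ by $(x,p,q)$, and write $\pi[F]=\int F\,d\pi$. Let $Z$ be the set of pairs $(\pi,z)$, with $\pi$ a probability measure on $\mathcal M\times\mathbb R^2$ of first marginal $\mu$ and $z\in\mathbb R$, such that
$$\pi[p^2]\le1,\quad\pi[q^2]\le1,\quad\big|z-\pi[p\sigma(q)]\big|\le\sigma_\infty\sqrt{(1-\pi[p^2])(1-\pi[q^2])}.\tag{2.2}$$
We use narrow convergence for $\pi$. Set $X=Z\times B_{\ell^2}$ and
$$\Psi^\Phi(u,(\pi,z,b))=z+\pi\big[p\,\big(\sigma((b*_\Phi u)(x)+q)-\sigma(q)\big)\big].$$
The map $E(a,b,c)=((\mathrm{id},a,c)_\#\mu,\langle a,\sigma(c)\rangle,b)$ from $\Theta$ to $X$ is injective and continuous for the norm topology. It satisfies $\Psi^\Phi(u,E\theta)=\psi^\Phi(u,\theta)$. We let $E_n=E|_{\Theta_n}$.

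**Training functionals.** In both cases $E_n$ is a homeomorphism onto its image. We use it to regard measures on $\Theta_n$ as elements of $\mathfrak M(X)$, the signed measures on $X$ with the total variation norm. The networks are
$$f^n_\rho(u)=\int_{\Theta_n}\psi_n(u,\cdot)\,d\rho,\qquad f^\Phi_\rho(u)=\int_X\Psi^\Phi(u,\cdot)\,d\rho .$$
Take data $(u_j,y_j)_{j\le l}$ in $L^2\times\mathbb R$, graph signals $u^n_j\to u_j$, a continuous loss $\ell\ge0$, and $\zeta\ge0$. The empirical risk minimization (ERM) functionals are
$$J_n(\rho)=\frac1l\sum_j\ell(f^n_\rho(u_j^n),y_j)+\zeta\|\rho\|,\qquad J^\Phi(\rho)=\frac1l\sum_j\ell(f^\Phi_\rho(u_j),y_j)+\zeta\|\rho\|,$$
with $J_n(\rho)=+\infty$ unless $\rho$ is concentrated on $E_n\Theta_n$.

## 3. Main results and discussion

**Theorem 3.1 (Continuum limit).** *Let $\alpha\ge0$ and $K(n)\to\infty$ be arbitrary. Every subsequence of $(\Phi_n)$ has a further subsequence converging to an eigenbasis. Along any subsequence with $\Phi_n\to\Phi$, the following hold.*

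1. ***Responses.*** *The sets $E_n\Theta_n$ converge to $X$ in Hausdorff distance. If $H_n\ni v_n\to v$, then*
$$\sup_{\theta\in\Theta_n}|\psi_n(v_n,\theta)-\Psi^\Phi(v,E_n\theta)|\to0 .$$
2. ***Networks.*** *If measures $\rho_n$ on $\Theta_n$ converge weak-∗ to $\rho\in\mathfrak M(X)$ and $H_n\ni v_n\to v$, then $f^n_{\rho_n}(v_n)\to f^\Phi_\rho(v)$. If $\mathcal R_n:L^2\to H_n$ are bounded linear maps converging strongly to the identity, then $f^n_{\rho_n}\circ\mathcal R_n\to f_\rho^\Phi$ uniformly on compact subsets of $L^2$.*
3. ***Functionals.*** *$J_n$ Γ-converges sequentially to $J^\Phi$ in the weak-∗ topology.*
4. ***Training.*** *Bounded sequences of minimizers of $J_n$ have weak-∗ cluster points, and all of these minimize $J^\Phi$. If $\zeta>0$, minimizers exist, they are bounded, and $\min J_n\to\min J^\Phi$.*

*If $\Delta$ has simple spectrum, then $\Psi^\Phi$ does not depend on $\Phi$, and 1–4 hold along the whole sequence.*

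### 3.1. The limit without Sobolev constraints

Young measures can be eliminated from the limit problem. For $\alpha=0$, consider the neurons $\psi^\Phi(u,\theta)+\kappa$ with parameters in
$$\widehat\Theta=\Big\{(a,b,c,\kappa)\in\Theta\times\mathbb R:\ |\kappa|\le\sigma_\infty\sqrt{(1-\|a\|^2)(1-\|c\|^2)}\Big\}.$$

**Theorem 3.2 (Identification of the limit).** *Let $\alpha=0$ and $M\ge0$. The networks $f^\Phi_\rho$ with $\|\rho\|\le M$ are exactly the functions*
$$u\mapsto\int_{\widehat\Theta}\big(\psi^\Phi(u,\theta)+\kappa\big)\,d\hat\rho(\theta,\kappa),\qquad\|\hat\rho\|\le M .$$
*If $J^\Phi$ has a minimizer, it has one made of at most $l$ such neurons. The infimum of $J^\Phi$ equals the infimum of the training cost over Borel measures on $\Theta$.*

For bounded activations $\sigma_\infty=0$. Limits of trained graph networks are then trained manifold networks with plain $L^2$ parameters. For ReLU the output bias is needed.

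**Example.** Let $\sigma(t)=t_+$ and $\zeta>0$, and take the constant signals $(u_1,u_2,u_3)=(1,-1,0)$. Put $\xi=(1,1,-1)$. For $\theta\in\Theta$,
$$\sum_j\xi_j\psi^\Phi(u_j,\theta)=\langle a,g(c)\rangle,\qquad g(q)=(q+b_1)_++(q-b_1)_+-q_+ .$$
Since $0\le g(q)\le\max\{1,|q|\}$, we have $\|g(c)\|^2\le\int\max\{1,c^2\}\,d\mu<2$. The output vector $o\in\mathbb R^3$ of any nonzero measure $\rho$ on $\Theta$ therefore satisfies $\xi\cdot o<\sqrt2\|\rho\|$.

The average of the two neurons $(2^{-1/2},\pm e_1,0,2^{-1/2})\in\widehat\Theta$ has output $o^*=2^{-3/2}(3,3,2)$, and $\xi\cdot o^*=\sqrt2$. Take the squared loss and labels $y=o^*+3\cdot 2^{-3/2}\zeta\xi$. Then $o^*$ is the unique minimizer of
$$Q(o)=\tfrac13|o-y|^2+\zeta\,\xi\cdot o/\sqrt2 .$$
This two-neuron network costs $Q(o^*)$, while every measure on $\Theta$ costs strictly more. By Theorem 3.2, the problem without output bias has no minimizer.

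### 3.2. Multiple eigenvalues

Choose $\tau_n$ with $\delta_n\log(1/\delta_n)\ll\tau_n\ll1$. We define *tied* parameter spaces as follows.

- $\Theta_n^{\rm t}\subset\Theta_n$ requires $b_j=b_k$ whenever $j,k\le K(n)$ and $|1/w^n_j-1/w^n_k|\le\tau_n$.
- $X^{\rm t}\subset X$ requires $b_j=b_k$ whenever $\lambda_j=\lambda_k$.

The graph rule requires no knowledge of the continuum spectrum. Filters in $X^{\rm t}$ are functions of $\Delta$, so on $X^{\rm t}$ the response $\Psi^\Phi$ does not depend on $\Phi$.

**Theorem 3.3 (Dependence on the eigenbasis).** *Let $\alpha\ge0$ and $K(n)\to\infty$, and fix an eigenbasis $\Phi$. In 1 and 2, let $\sigma$ be nonconstant, $\zeta>0$, $\ell(o,y)=(o-y)^2$ and $u^n_j=P_nu_j$.*

1. *We have $\min J_n\to\min J^\Phi$ for all training sets if and only if every limit basis is equivalent to $\Phi$. If this fails, it fails for a training set with two samples.*
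2. *Suppose that a connected group of rigid motions of $\mathbb R^d$ acts nontrivially on $\mathcal M$. Let the points be i.i.d. with law $\mu$, let $h_n$ be deterministic with $\bar\varepsilon_n\ll h_n\ll1$, and let the graph eigenvectors be chosen as Borel functions of the matrix $(|x_i-x_j|)_{i,j\le n}$. Then the condition in 1 fails almost surely.*
3. *On every $\mathcal M$, conclusions 1–4 of Theorem 3.1 hold along the whole sequence when $\Theta_n,X$ are replaced by $\Theta_n^{\rm t},X^{\rm t}$.*

The theorem of [TBI] is stated for a fixed continuum convolution and allows multiplicities. It would imply $\min J_n\to\min J^\Phi$, so by part 2 it needs a further hypothesis on the round sphere and on $\mathbb S^1\times\mathbb S^1$.

The affected step is in the last lemma of [TBI, §5.2], where one eigenbasis is exchanged for another inside the convolution. If $\lambda_2=\lambda_3$, the convolution of the function $\phi_2$ with itself is $\phi_2$ in the basis $\Phi$. In a basis containing $(\phi_2\pm\phi_3)/\sqrt2$ it is $\phi_2/\sqrt2$.

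### 3.3. Rates of convergence

Set $\omega_0=0$ and, for $\alpha,s>0$,
$$\omega_\alpha(\delta)=\begin{cases}\delta^\alpha,&\alpha<1,\\ \delta\log(1/\delta),&\alpha=1,\\ \delta,&\alpha>1,\end{cases}\qquad\qquad\chi_s(\delta)=\sup_k\,w_k^{-s}\min\Big\{1,\frac{\delta w_k^3}{\gamma_k}\Big\}.$$
On every manifold, $\chi_s(\delta)\to0$ as $\delta\to0$.

**Theorem 3.4 (Rates).** *Let $K(n)=n$ and $s,R>0$. If $\alpha=0$, assume that $\sigma-\sigma_0$ is bounded for some positively 1-homogeneous function $\sigma_0$, possibly zero. Put*
$$r_n=\chi_s(\delta_n)+\omega_s(\delta_n)+\omega_\alpha(\delta_n).$$
*There are eigenbases $\Phi^{(n)}$ of $\Delta$, independent of the training data, with the following properties.*

1. *For each measure $\rho_n$ on $\Theta_n$ of norm at most $M$ there is $\rho\in\mathfrak M(X)$ of norm at most $M$ with*
$$\sup_{\|u\|_{H^s}\le R}\big|f^n_{\rho_n}(P_nu)-f_\rho^{\Phi^{(n)}}(u)\big|\le CMr_n .$$
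*Conversely, for each such $\rho$ there is such a $\rho_n$.*
2. *Let $\zeta>0$, let $\ell$ be locally Lipschitz, and let $\|u_j\|_{H^s}\le R$ and $u_j^n=P_nu_j$. Then $|\min J_n-\min J^{\Phi^{(n)}}|\le Cr_n$. Every trained graph network is within $Cr_n$, in the sense of 1, of a manifold network whose cost is within $Cr_n$ of the optimum.*

*For simple spectrum, any fixed eigenbasis can replace $\Phi^{(n)}$. For tied filters this is true on every manifold, with $\chi_s(\tau_n)$ in place of $\chi_s(\delta_n)$.*

The condition on $\sigma$ covers ReLU, softplus, GELU and all bounded Lipschitz activations.

Under the gap condition $\gamma_k^{-1}=O(k^\beta)$ discussed in [TBI, §3.2], Weyl's law gives $\gamma_k^{-1}\le Cw_k^{m\beta}$, and hence
$$r_n\le C\big(\delta_n^{\min\{1,\,s/(3+m\beta)\}}+\omega_\alpha(\delta_n)\big).$$
For example, take $\alpha=0$, $s\ge3+m\beta$, $m\ge3$, i.i.d. points and $h_n=\bar\varepsilon_n^{1/2}$. Then $r_n=O((\log n/n)^{1/(2m)})$ almost surely. This is the rate obtained in [GGHS] for a single eigenvalue.

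## 4. Spectral approximations

Let $D$ and $D_n$ be the quadratic forms of $\Delta$ and $\Delta_n$. We use the following estimates from [GGHS, Lemmas 12–14 and the proof of Lemma 14], which extend [BIK, Lemmas 4.2, 4.3, 6.2]. There are maps $I_n:H_n\to H^1$ such that
$$\begin{aligned}\|P_nv-v\|&\le C\delta_nD(v)^{1/2},&D_n(P_nv)&\le(1+C\delta_n)D(v)&&(v\in H^1),\\ \|I_nv-v\|&\le C\delta_nD_n(v)^{1/2},&D(I_nv)&\le(1+C\delta_n)D_n(v)&&(v\in H_n).\end{aligned}\tag{4.1}$$
Write $G_t=(t+\Delta)^{-1}$ and $G_t^n=(t+\Delta_n)^{-1}P_n$.

**Lemma 4.1.** *For $t\ge1$ and $\alpha>0$,*
$$\|G_t^n-G_t\|\le C\min\{\delta_nt^{-1/2},t^{-1}\},\qquad\|S_n^\alpha-S^\alpha\|\le C\omega_\alpha(\delta_n).$$

*Proof.* Both resolvents lie between $0$ and $t^{-1}$, so it suffices to treat $t\le\delta_n^{-2}$. For $\|f\|=1$,
$$\langle f,G_tf\rangle=\max_{v\in H^1}\big(2\langle f,v\rangle-t\|v\|^2-D(v)\big).$$
The same formula holds for $G_t^n$, with $H_n$ and $D_n$. Each maximizer has norm and energy at most $1/t$. Insert its image under $P_n$, respectively $I_n$, into the other problem. By (4.1) it moves by at most $C\delta_nt^{-1/2}$, and the objective drops by at most
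$$C(\delta_nt^{-1/2}+\delta_n^2+\delta_n/t)\le C\delta_nt^{-1/2}.$$
Since $G^n_t-G_t$ is self-adjoint, the first bound follows.

The operators $S_n^\alpha$ and $S^\alpha$ both fix constants, so we now restrict to functions of mean zero. There $\|G_1\|<1$, and hence $\|G_1^n\|$ stays bounded away from $1$. The identity
$$G^n_t-G_t=\big(1-(1-t)G_1^n\big)^{-1}(G_1^n-G_1)\big(1-(1-t)G_1\big)^{-1}$$
gives $\|G_t^n-G_t\|\le C\delta_n$ for $0<t\le1$. Cauchy's formula on $\mathbb C\setminus(-\infty,0]$ yields
$$(1+\sqrt\lambda)^{-\alpha}=\frac1\pi\int_0^\infty\frac{\sin(\alpha\arctan\sqrt t)}{(1+t)^{\alpha/2}}\,\frac{dt}{t+\lambda}\qquad(\lambda>0).$$
Therefore
$$\|S_n^\alpha-S^\alpha\|\le C\delta_n+C\int_1^\infty t^{-\alpha/2}\min\{\delta_nt^{-1/2},t^{-1}\}\,dt\le C\omega_\alpha(\delta_n).\qquad\square$$

The next lemma is a perturbation argument of Davis–Kahan type [DK].

**Lemma 4.2.** *There are eigenbases $\Phi^{(n)}=(\phi_k^{(n)})$ of $\Delta$ such that*
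$$\|\phi_k^n-\phi_k^{(n)}\|\le C\min\{1,\delta_nw_k^3/\gamma_k\}\qquad\text{for all }k\ge1 .$$
*In particular, every subsequence of $(\Phi_n)$ has a limit basis.*

*Proof.* Fix $k$. Let $I=\{j:\lambda_j=\lambda_k\}$, and let $\Pi$ be the projection onto the corresponding eigenspace. Put $t=w_k^2$, $\nu=(t+\lambda_k)^{-1}$ and $r=\|G_t^n-G_t\|$. The distance $g$ from $\nu$ to the rest of the spectrum of $G_t$ satisfies $\gamma_k/(Cw_k^4)\le g\le\nu$. Thus $r/g\le C\delta_nw_k^3/\gamma_k$. If $r>g/4$, any orthonormal basis of the eigenspace will do.

Suppose $r\le g/4$. By the min-max principle, the eigenvalues of $G^n_t$ with indices in $I$ lie within $r$ of $\nu$. They are positive, so $\max I\le n$. For a unit vector $v\in W=\operatorname{span}\{\phi_j^n:j\in I\}$,
$$g\|v-\Pi v\|\le\|(G_t-\nu)v\|\le2r .$$
So $\Pi|_W$ is a bijection onto the eigenspace, with singular values in $[1-2r/g,1]$. The isometry $O$ in its polar decomposition satisfies $\|Ov-v\|\le4r/g$. Set $\phi_j^{(n)}=O\phi_j^n$ for $j\in I$.

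The last assertion holds because the set of eigenbases is a countable product of compact orthogonal groups. $\square$

**Lemma 4.3.**

1. *For $v\in L^2$, the map $b\mapsto b*_\Phi v$ is weak-to-norm continuous on $B_{\ell^2}$.*
2. *If $\Phi_n\to\Phi$ and $v_n\to v$, then $\sup_{b\in B_{\ell^2}}\|b*_nv_n-b*_\Phi v\|\to0$.*
3. *For $s>0$, $u\in H^s$ and $b\in B_{\ell^2}$,*
$$\|b*_nP_nu-b*_{\Phi^{(n)}}u\|\le C\big(\chi_s(\delta_n)+\omega_s(\delta_n)\big)\|u\|_{H^s}.$$

*Proof.* The terms of $b*_\Phi v$ with $k>N$ sum to a vector of squared norm at most $T_N=\sum_{k>N}\langle v,\phi_k\rangle^2$, uniformly in $b$. This proves 1. In 2, the first $N$ terms converge uniformly in $b$, and Bessel's inequality gives
$$\sum_{k>N}\langle v_n,\phi_k^n\rangle^2\le\|v_n\|^2-\sum_{k\le N}\langle v_n,\phi^n_k\rangle^2\longrightarrow T_N .$$
Now let $N\to\infty$.

For 3, let $u=S^sv$ with $\|v\|=1$, and put $d_k=\phi^n_k-\phi_k^{(n)}$. The difference equals
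$$\sum_{k\le n}b_k\langle v,S^sd_k\rangle\phi_k^n+\sum_kb_k\langle v,\phi^{(n)}_k\rangle w_k^{-s}d_k .$$
By Cauchy–Schwarz and Lemma 4.2, the second sum has norm at most $\sup_kw_k^{-s}\|d_k\|\le C\chi_s(\delta_n)$. The first has norm at most $\max_{k\le n}\|S^sd_k\|$, and
$$S^sd_k=(S^s-S_n^s)\phi_k^n+\big((w_k^n)^{-s}-w_k^{-s}\big)\phi^n_k+w_k^{-s}d_k .$$
The first two terms are each bounded by $\|S^s-S^s_n\|$, the second by the min-max principle. Lemmas 4.1 and 4.2 finish the proof. $\square$

**Lemma 4.4.** *For a sufficiently large constant $C_0$, let $A_n=\{k:\gamma_k\ge C_0\tau_nw_k^3\}$. If $k\in A_n$, then $k\le n$, and for all $j\le n$,*
$$|1/w_j^n-1/w_k^n|\le\tau_n\iff\lambda_j=\lambda_k .$$

*Proof.* Set $1/w_j^n=0$ for $j>n$. Lemma 4.1 with $\alpha=1$ and the min-max principle give $|1/w_j^n-1/w_j|\le\tau_n/2$ for all $j$. If $k\in A_n$ and $\lambda_j\ne\lambda_k$, then
$$|1/w_j-1/w_k|\ge\gamma_k/(Cw_k^3)\ge3\tau_n .$$
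This proves the equivalence. Letting $j\to\infty$ gives $1/w_k\ge3\tau_n$, so $k\le n$. $\square$

The set $A_n$ is a union of multiplicity blocks, and it eventually contains any given index.

## 5. Discrete and continuum parameter spaces

**Lemma 5.1.** *The space $X$ is compact and metrizable, and $\Psi^\Phi(u,\cdot)$ is continuous for each $u\in L^2$. The set $Z$ is convex.*

*Proof.* For $\alpha>0$, use the compact embedding $H^\alpha\subset L^2$, Lemma 4.3 and (2.1).

Let $\alpha=0$. Convexity follows from concavity of the geometric mean. The moment bounds give tightness and a bound on $z$, and they persist under narrow limits. It remains to show that the last condition in (2.2) persists when $(\pi_i,z_i)\to(\pi,z)$.

Let $\varphi(p,q)\in[0,1]$ be continuous, compactly supported, and equal to $1$ on the disc of radius $T$. For $\epsilon>0$ we have $|\sigma(q)|\le(\sigma_\infty+\epsilon)|q|+C_\epsilon$. Hence
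$$\big|\pi_i[(1-\varphi)p\sigma(q)]\big|\le(\sigma_\infty+\epsilon)\sqrt{\pi_i[(1-\varphi)p^2]\,\pi_i[(1-\varphi)q^2]}+2C_\epsilon/T .$$
Add (2.2) and apply Cauchy–Schwarz in $\mathbb R^2$ to the two square roots:
$$\big|z_i-\pi_i[\varphi p\sigma(q)]\big|\le(\sigma_\infty+\epsilon)\sqrt{(1-\pi_i[\varphi p^2])(1-\pi_i[\varphi q^2])}+2C_\epsilon/T .$$
Letting $i\to\infty$, then $T\to\infty$, then $\epsilon\to0$ gives (2.2) for the limit.

For continuity, consider $\pi[p(\sigma(v(x)+q)-\sigma(q))]$. It is $L_\sigma$-Lipschitz in $v\in L^2$, uniformly in $\pi$. For continuous $v$, the integrand is continuous and bounded by $C|p|$, hence uniformly integrable, so the expression is continuous in $\pi$. By density it is jointly continuous in $(v,\pi)$. Now apply Lemma 4.3. $\square$

Call $(\pi,z)\in Z$ *pure* if $\pi=(\mathrm{id},a,c)_\#\mu$ for some functions $a,c$. With $\kappa=z-\langle a,\sigma(c)\rangle$, the pure points give exactly the neurons parametrized by $\widehat\Theta$.

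**Lemma 5.2.** *For $\alpha=0$, every point of $X$ is a limit of points of $E\Theta$ with the same filter $b$.*

*Proof.* Let $(\pi,z)\in Z$, and partition $\mathcal M$ into finitely many sets $V$ of small diameter. Since $\mu$ has no atoms, we can choose $(a,c)$ on each $V$ so that it pushes $\mu|_V$ to the $(p,q)$-marginal of $\pi|_{V\times\mathbb R^2}$. This preserves all three integrals in (2.2). The resulting pure points, with the same $z$, converge to $(\pi,z)$ as the diameters tend to zero.

Now take a pure point with $\kappa\ne0$. Then $\sigma_\infty>0$ and $r^2:=1-\|c\|^2>0$. Choose $|t_i|\to\infty$ with $|\sigma(t_i)/t_i|\to\sigma_\infty$, and sets $N_i$ of measure $r^2/t_i^2$. On $N_i$, replace $a,c$ by
$$a_i=\frac{\kappa|t_i|}{\sigma_\infty r^2}\operatorname{sign}\sigma(t_i),\qquad c_i=t_i .$$
Then $\|c_i\|\le1$ and $\|a_i\|^2\le\|a\|^2+\kappa^2/(\sigma_\infty r)^2\le1$. Since $\mu(N_i)\to0$, the associated measures converge to $\pi$. Finally, $\langle a_i,\sigma(c_i)\rangle\to\langle a,\sigma(c)\rangle+\kappa=z$. $\square$

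**Lemma 5.3.** *Every extreme point of $Z$ is pure.*

*Proof.* Suppose $(\pi,z)$ is not pure. Then one of $\arctan p$ and $\arctan q$ has positive conditional variance given $x$, for all $x$ in a set $N$ of positive measure. Let $\xi$ be this function minus its conditional mean.

Split $N$ into four sets of positive measure. Some nonzero linear combination $g(x)$ of their indicators solves the three equations
$$\pi[g\xi p^2]=\pi[g\xi q^2]=\pi[g\xi p\sigma(q)]=0 .$$
Scale it so that $|g\xi|\le1$. The measures $(1\pm g\xi)\pi$ are distinct, have first marginal $\mu$, and satisfy (2.2) with the same $z$. Their average is $\pi$, so $(\pi,z)$ is not extreme. $\square$

**Lemma 5.4.** *In Hausdorff distance, $E_n\Theta_n\to X$ and $E_n\Theta_n^{\rm t}\to X^{\rm t}$.*

*Proof.* By Lemma 4.2 and $K(n)\to\infty$, the orthogonal projections $\Pi_n$ onto $V_n$ converge strongly to the identity. Let $(a,b,c)\in\Theta$ with $b$ finitely supported. For large $n$,
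$$\theta_n=(S_n^\alpha\Pi_nS^{-\alpha}a,\ b,\ S_n^\alpha\Pi_nS^{-\alpha}c)\in\Theta_n ,$$
and $E_n\theta_n$ converges to the point of $X$ representing $(a,b,c)$. If $b$ is constant on multiplicity blocks, then $\theta_n\in\Theta^{\rm t}_n$ eventually, by Lemma 4.4.

Such points are dense in $X$, respectively $X^{\rm t}$; for $\alpha=0$ this uses Lemma 5.2. Conversely, Lemma 4.4 shows that all cluster points of sequences from $E_n\Theta_n^{\rm t}$ lie in $X^{\rm t}$. Since $X$ is compact, these facts give Hausdorff convergence. $\square$

## 6. Γ-convergence of the ERM functionals

### 6.1. Convergence of responses, functionals and minimizers

*Proof of Theorem 3.1 and of Theorem 3.3(3).* Limit bases exist by Lemma 4.2. Suppose $\Phi_n\to\Phi$.

**Responses.** Hausdorff convergence is Lemma 5.4. If $\alpha>0$ and $\|a\|_{\alpha,n}\le1$, then
$$\|S^\alpha S_n^{-\alpha}a-a\|=\|(S^\alpha-S_n^\alpha)S_n^{-\alpha}a\|\le C\omega_\alpha(\delta_n),$$
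and likewise for $c$. If $\alpha=0$, the two responses use the same $a$ and $c$. In both cases, (2.1) and Lemma 4.3 prove part 1.

**Networks.** A weak-∗ convergent sequence is bounded, and
$$|f^n_{\rho_n}(v_n)-f^\Phi_\rho(v)|\le\|\rho_n\|\sup_{\theta\in\Theta_n}|\psi_n(v_n,\theta)-\Psi^\Phi(v,E_n\theta)|+\Big|\int_X\Psi^\Phi(v,\cdot)\,d(\rho_n-\rho)\Big| .$$
Both terms vanish, by part 1 and Lemma 5.1. The maps $\mathcal R_n$ are uniformly bounded, so $v_n\to v$ implies $\mathcal R_nv_n\to v$. Since $f^\Phi_\rho$ is continuous, uniform convergence on compact sets follows by extracting convergent sequences of inputs.

**Liminf inequality.** This follows from part 2, the continuity of $\ell$ and the weak-∗ lower semicontinuity of the norm.

**Recovery sequence.** Choose a finite $1/n$-net in $E_n\Theta_n$, and let $q_n$ be a Borel nearest-point map from $X$ to this net. By Lemma 5.4, $q_n$ converges uniformly to the identity. Thus $\rho_n=(q_n)_\#\rho$ converges weak-∗ to $\rho$, and $\|\rho_n\|\le\|\rho\|$. Part 2 gives $\limsup J_n(\rho_n)\le J^\Phi(\rho)$.

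**Minimizers.** Balls in $\mathfrak M(X)$ are weak-∗ compact and metrizable. Suppose minimizers $\rho_n$ converge to $\rho$, and let $\rho_n'$ be a recovery sequence for any $\rho'$. Then
$$J^\Phi(\rho)\le\liminf J_n(\rho_n)\le\limsup J_n(\rho_n)\le\limsup J_n(\rho_n')\le J^\Phi(\rho').$$
So $\rho$ is a minimizer, and taking $\rho'=\rho$ gives convergence of the costs. For $\zeta>0$, minimizers exist by the direct method and satisfy $\zeta\|\rho_n\|\le J_n(0)=J^\Phi(0)$.

The same proof applies to the tied spaces. For tied filters, and for simple spectrum, $\Psi^\Phi$ does not depend on $\Phi$. Every subsequence then has a further subsequence along which part 1 holds with the same limit. Hence part 1 holds along the whole sequence, and parts 2–4 follow from it as above. $\square$

### 6.2. Elimination of Young measures

Give
$$\mathcal F^\Phi=\{f_\rho^\Phi:\|\rho\|\le1\}$$
the topology of pointwise convergence. This set is compact, convex and symmetric. It is metrizable, because its elements are $L_\sigma$-Lipschitz functions on a separable space.

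Changing the sign of $a$, or of $(p,z)$, changes the sign of a neuron. Therefore $\mathcal F^\Phi$ is the closed convex hull of the compact set $\Psi^\Phi(\cdot,X)$. By Lemma 5.2, it is also the closed convex hull of $\psi^\Phi(\cdot,\Theta)$.

*Proof of Theorem 3.2.* Let $f$ be an extreme point of $\mathcal F^\Phi$. By Milman's converse to the Krein–Milman theorem [Phe], $f=\Psi^\Phi(\cdot,(\pi,z,b))$ for some point of $X$. For this $b$, the response is continuous and affine in $(\pi,z)$. The points of $Z$ representing $f$ therefore form a compact face, which contains an extreme point of $Z$. By Lemma 5.3, $f$ is a neuron with parameters in $\widehat\Theta$.

By Choquet's theorem [Phe], each point of the metrizable compact convex set $\mathcal F^\Phi$ is the barycenter of a probability measure on its extreme points. The set $\widehat\Theta$ is Polish in the norm topology and maps continuously into $\mathcal F^\Phi$. By the Jankov–von Neumann theorem [Kec, Thm. 18.1], this map has a universally measurable right inverse on its image. Pushing the probability measure forward and scaling by $M$ gives $\hat\rho$. Conversely, any $\hat\rho$ pushes forward to a measure on $X$ with the same network and no larger norm.

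The width bound is the usual representer argument (compare [BC]). Let $\rho$ be a minimizer and $Tf=(f(u_j))_{j\le l}$. If $Tf^\Phi_\rho=0$, the zero measure is a minimizer. Otherwise $Tf_\rho^\Phi$ is a multiple, with factor in $(0,\|\rho\|]$, of a relative boundary point of $T\mathcal F^\Phi\subset\mathbb R^l$. By Carathéodory's theorem, that point is a convex combination of at most $l$ extreme points. Each of these is the image of an extreme point of $\mathcal F^\Phi$.

Finally, $E\Theta$ is dense in $X$. The recovery construction of Section 6.1, with nets chosen in $E\Theta$, shows that the two infima agree. $\square$

### 6.3. The training problems determine the eigenbasis

**Proposition 6.1.** *Let $\sigma$ be nonconstant and $\alpha\ge0$. For $v\in L^2$, put*
$$N^\Phi(v)=\sup\Big\{\frac{f(u+tv)-f(u)}{t}:\ f\in\mathcal F^\Phi,\ u\in L^2,\ t>0\Big\}.$$
*If $N^\Phi=N^{\Phi'}$, then $\Phi$ and $\Phi'$ are equivalent.*

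*Proof.* **Step 1: a formula for $N^\Phi$.** Let $s_-$ and $s_+$ be the essential infimum and supremum of $\sigma'$. Define
$$\mathcal D=\{ga:\ a\in B_{H^\alpha},\ g:\mathcal M\to[s_-,s_+]\text{ measurable}\}.$$
This set is weakly compact in $L^2$. For $\alpha=0$ it is a ball. For $\alpha>0$, the factors $a$ form a norm compact set and the factors $g$ a weak-∗ compact set. We claim that
$$N^\Phi(v)=\sup\{\langle d,b*_\Phi v\rangle:\ d\in\mathcal D,\ b\in B_{\ell^2}\}.\tag{6.1}$$

The supremum defining $N^\Phi$ can be restricted to the neurons $\psi^\Phi(\cdot,\theta)$. The inequality "$\le$" then holds because difference quotients of $\sigma$ lie in $[s_-,s_+]$.

For "$\ge$", we may assume by density that all $b_k\ne0$. Then $u\mapsto b*_\Phi u$ has dense range. Taking $c=0$, we obtain
$$N^\Phi(v)\ge t^{-1}\langle a,\sigma(y+t\,b*_\Phi v)-\sigma(y)\rangle\qquad\text{for all }y\in L^2 .$$
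Choose two points of differentiability of $\sigma$, with derivatives close to $s_+$ and $s_-$. Let $y$ equal the first where $a\,(b*_\Phi v)\ge0$, and the second elsewhere. Letting $t\to0$ and using dominated convergence proves (6.1).

**Step 2: points of maximal norm.** Let $F\ne\{0\}$ be a subspace of one eigenspace. Suppose it is spanned by $\{\phi_k\}_{k\in I}$ and also by a subset of $\Phi'$. By (6.1), $N^\Phi|_F$ is the support function of the compact set
$$W=\Big\{\sum_{k\in I}b_k\langle d,\phi_k\rangle\phi_k:\ d\in\mathcal D,\ b\in B_{\ell^2}\Big\}.$$
Its maximal norm is $r=\max\{|\langle d,\phi_k\rangle|:d\in\mathcal D,\ k\in I\}$, which is positive because $\sigma$ is nonconstant.

Consider a point of $W$ of norm $r$, given by $b$ and $d=ga$. For each $k\in I$ with $b_k\ne0$ we must have
$$|\langle S^{-\alpha}a,S^\alpha(g\phi_k)\rangle|=|\langle d,\phi_k\rangle|=r .$$
Also $\|S^{-\alpha}a\|\le1$, and $\|S^\alpha(g\phi_k)\|\le r$ by the definition of $r$. Equality in Cauchy–Schwarz gives $S^\alpha(g\phi_k)=\pm rS^{-\alpha}a$.

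If this held for two indices $j\ne k$, then $g\,(\phi_j\pm\phi_k)=0$ for one choice of sign. A nonzero eigenfunction on a connected manifold vanishes only on a null set [Bär]. So $g=0$, contradicting $r>0$. Thus every point of $W$ of maximal norm is a multiple of a single $\phi_k$.

**Step 3: induction.** The analogous set $W'$ for $\Phi'$ has the same support function as $W$, hence the same convex hull. A point of maximal norm in this hull is extreme, so it lies in both $W$ and $W'$. By Step 2, the two bases share a vector of $F$ up to sign. Remove this vector and repeat. Starting from each full eigenspace proves the proposition. $\square$

*Proof of Theorem 3.3(1).* Equivalent bases give the same set $\mathcal F^\Phi$, and hence the same optimal costs. Sufficiency now follows from Theorem 3.1.

For necessity, assume convergence for all two-sample training sets, and let $\Phi'$ be a limit basis. By Theorem 3.1, $\min J^{\Phi'}=\min J^\Phi$ for all such sets.

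Fix $u_1,u_2$ and let $\mathcal C=\{(f(u_1),f(u_2)):f\in\mathcal F^\Phi\}$. As a function of $y\in\mathbb R^2$, the optimal cost is the infimal convolution of $\frac12|\cdot|^2$ with $\zeta$ times the gauge of $\mathcal C$. Its convex conjugate is finite exactly on $\{\xi:\sup_{o\in\mathcal C}\xi\cdot o\le\zeta\}$. The optimal costs therefore determine $\mathcal C$. Varying $u_1,u_2$ gives $N^\Phi=N^{\Phi'}$, and Proposition 6.1 applies. $\square$

*Proof of Theorem 3.3(2).* Let $\Omega_\Phi$ be the event that, for every $k$,
$$\min_{j:\lambda_j=\lambda_k}\ \min_\pm\ \frac1n\sum_{i\le n}|\phi_k^n(x_i)\pm\phi_j(x_i)|^2\to0 .$$
Eigenfunctions are continuous and $\delta_n\to0$ almost surely. So, up to a null set, $\Omega_\Phi$ is the event that all limit bases are equivalent to $\Phi$.

Applying a motion $g$ from the group to all sample points preserves their law and their distance matrices. It therefore preserves the entries of the graph eigenvectors, and
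$$\mathbb P(\Omega_{\Phi\circ g})=\mathbb P(\Omega_\Phi).$$

The bases $\Phi\circ g$ fall into infinitely many equivalence classes. Otherwise each orbit $\{\phi_k\circ g\}$ would be finite and connected, hence a single point. The group would then act trivially on $L^2$, and so on $\mathcal M$. Inequivalent bases give events that are disjoint up to null sets. Infinitely many such events have the same probability, so $\mathbb P(\Omega_\Phi)=0$. $\square$

### 6.4. Quantitative estimates

*Proof of Theorem 3.4.* Take $\Phi^{(n)}$ from Lemma 4.2, and assume $M=1$. The unit balls of graph networks and of manifold networks are convex and compact under pointwise convergence. The set of functions within a given uniform distance of either ball on $\{\|u\|_{H^s}\le R\}$ is therefore convex and pointwise closed. It suffices to approximate a dense set of single neurons on each side.

**Step 1: $\alpha>0$.** For $a',c'\in B_{L^2}$, pair the parameter $(S^\alpha a',b,S^\alpha c')$ with $(S_n^\alpha a',(b_k)_{k\le n},S_n^\alpha c')$. These pairs cover both $\Theta$ and $\Theta_n$. Their responses differ by at most $Cr_n$, by (2.1) and Lemmas 4.1 and 4.3.

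**Step 2: $\alpha=0$.** Since $\Theta_n\subset\Theta$, Lemma 4.3 approximates each graph neuron by a manifold neuron.

Conversely, take $(a,b,c)\in\Theta$. By density, assume that $(a,c)$ takes finitely many values $(p_e,q_e)$. Let $\vartheta_{ie}$ be the fraction of the cell $U_i$ on which it takes the $e$-th value. Put $v=b*_nP_nu$, with value $v_i$ on $U_i$. By Lemma 4.3, the response is within $Cr_n$ of
$$L_\vartheta(v)=\frac1n\sum_{i,e}\vartheta_{ie}\,p_e\,\sigma(v_i+q_e).$$
This is linear in $\vartheta$, which belongs to the polytope
$$\vartheta\ge0,\qquad\sum_e\vartheta_{ie}=1\ \ (i\le n),\qquad\frac1n\sum_{i,e}\vartheta_{ie}p_e^2\le1,\qquad\frac1n\sum_{i,e}\vartheta_{ie}q_e^2\le1 .$$
By convexity we may assume that $\vartheta$ is a vertex. A vertex has at most $n+2$ nonzero entries. So all but at most two rows have a single nonzero entry, and these rows define node values $(a_i',c_i')=(p_e,q_e)$.

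For an exceptional row $i$, put $\bar p^2=\sum_e\vartheta_{ie}p_e^2\le n$ and $\bar q^2=\sum_e\vartheta_{ie}q_e^2$. Since $\sigma_\infty=\max|\sigma_0(\pm1)|$,
$$\Big|\sum_e\vartheta_{ie}p_e\sigma_0(q_e)\Big|\le\sigma_\infty\bar p\bar q .$$
This sum therefore equals $a_i'\sigma_0(c_i')$ for some $|a_i'|\le\bar p$ and $c_i'=\pm\bar q$. The resulting functions $a',c'\in H_n$ have norm at most $1$ and do not depend on $u$. Using $|\sigma(v_i+q)-\sigma_0(q)|\le C(1+|v_i|)$ in the exceptional rows, we get
$$|L_\vartheta(v)-\langle a',\sigma(v+c')\rangle|\le C\big(n^{-1/2}+\max_i\|v\|_{L^2(U_i)}\big).$$

It remains to bound the right side. The function $v$ is within $Cr_n$ in $L^2$ of $b*_{\Phi^{(n)}}u$, whose $H^s$ norm is at most $R$. With $s'=\min\{s,1\}/2$, the Sobolev and Hölder inequalities give
$$\|v\|_{L^2(U_i)}\le Cr_n+Cn^{-s'/m}.$$
Finally, $1/n=\mu(U_i)\le C\varepsilon_n^m$ and $4\varepsilon_n\le\delta_n^2$. Hence $n^{-1/2}\le n^{-s'/m}\le C\omega_s(\delta_n)$. This proves part 1.

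**Step 3: tied filters.** Let $b$ be tied, either on the graph or on the manifold. By Lemma 4.4, the truncated filter $b\mathbf 1_{A_n}$ is tied in both senses. Truncation changes $b*_{\Phi^{(n)}}u$ by at most
$$R\sup_{k\notin A_n}w_k^{-s}\le C\chi_s(\tau_n).$$
By Lemma 4.3, it changes $b*_nP_nu$ by at most $C(\chi_s(\tau_n)+\omega_s(\delta_n))$. Steps 1 and 2 leave the truncated filter unchanged, so they apply to it. This proves part 1 for tied filters.

**Step 4: training.** All minimizers have norm at most $J_n(0)/\zeta$, which does not depend on $n$. The relevant outputs therefore lie in a bounded set, on which $\ell$ is Lipschitz. Applying part 1 to a minimizer of either problem gives a competitor for the other, with no larger norm and with loss larger by at most $Cr_n$. This proves part 2.

For simple spectrum and for tied filters, the responses do not depend on the eigenbasis, which gives the final assertions. $\square$

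## 7. Outlook

We do not claim that the exponents in Theorem 3.4 are optimal. Sharper spectral estimates for random clouds, such as those of [CG], may improve them. Our rates concern network classes, optimal costs and near-minimizers. A rate for the distance to an exact minimizer would require a stability property of the continuum problem.

For untied filters on symmetric manifolds, it remains to find the asymptotic law of the random eigenbases, and with it the law of the trained networks. Deep networks without Sobolev bounds raise a separate difficulty, because a later filter can detect the oscillations of an earlier bias.
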